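# Splitting estimators for diffusions with a square-root boundary: sharp sampling conditions and a Bessel splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Spanò and Tamborrino recently proposed Lie–Trotter (LT) and Strang (S) pseudo-likelihood estimators for scalar diffusions with Hölder noise. We ask how large the sample size $N$ may be, relative to the step $h$, before an unattainable square-root boundary spoils these estimators. The answer depends on the Feller index $\nu>1$. The LT estimator is always consistent, but it has the usual centred normal limit if and only if $Nh^{\min(2,2\nu-1)}\to0$. The S estimator is consistent if and only if $Nh^{\nu}\to0$, and we find the limit laws that govern its collapse. It is asymptotically normal when $Nh^{\min(4,\nu)}\to0$. In particular, the customary condition $Nh^2\to0$ is insufficient for both estimators, even for the Cox–Ingersoll–Ross process. We then construct a closed-form pseudo-likelihood by splitting off a Bessel process. Its maximiser is always consistent, and is asymptotically normal under $Nh^4\to0$ for every $\nu>1$.

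**Keywords:** Asymptotic normality, Bessel process, consistency, entrance boundary, extremal index, Feller index, splitting schemes

## 1 Introduction

This paper concerns scalar stochastic differential equations (SDEs)
$$dX_t=f(X_t;\alpha)\,dt+\sigma g(X_t)\,dW_t \tag{1.1}$$
whose Lamperti transform $Y=v(X)$, with $|v'|=1/g$, lives on $(0,\infty)$ and solves
$$dY_t=b(Y_t;\theta)\,dt+\sqrt s\,dW_t,\qquad b(y;\theta)=\frac cy+r(y;\theta). \tag{1.2}$$
Here $s=\sigma^2$, $c=\theta_1>0$, and $r$ is smooth. The pole of $b$ is what a square-root zero of $g$ becomes after the transform. The class contains the Cox–Ingersoll–Ross (CIR) process, the $F$ diffusion, the Ahn–Gao model and square-root diffusions with nonlinear drift. The *Feller index* is $\nu=c/s+1/2$, and $0$ is an entrance boundary when $\nu\ge1$. We estimate $\alpha=(\theta,s)$ from observations at times $t_k=kh$, $0\le k\le N$, where $h\to0$ and $Nh\to\infty$ throughout.

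Pilipovic, Samson and Ditlevsen [16] developed splitting pseudo-likelihoods for additive noise and proved asymptotic normality under $Nh^2\to0$. They later treated Pearson-type noise through a Gaussian approximation [17]. Jensen, Cornelius and Ditlevsen [8] computed third-order one-step errors for additive noise.

Fang, Spanò and Tamborrino [5] split (1.1) into its Stratonovich drift and an exactly solvable noise equation. Their LT and S schemes preserve the state space at entrance boundaries. They state asymptotic normality of the LT estimator under $Nh^2\to0$, and indicate that the S estimator behaves in the same way. They also observe that S can collapse for large $h$, because the drift flow cannot be inverted. The same difficulty appears in [6].

The usual proofs go back to Kessler [9] and need remainders of polynomial growth. Near a square-root boundary the remainders contain negative powers of the state, and only finitely many of these are integrable. This restricts the theory of explicit estimators even for CIR. The Gaussian quasi-likelihood of [1] is analysed for $\nu>5$, and the discretised likelihood of [2] for $\nu>2$ and $Nh^2\to0$. Ning [14] has established the efficiency bound for the CIR drift for every $\nu>1$. We know of no work that determines whether the boundary really affects splitting estimators as $h\to0$.

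We show that it does, and we give a remedy. Our contributions are the following.

1. For the two estimators of [5] we obtain:
   - (i) the limit law of the edge of the parameter region on which the S pseudo-likelihood is positive (Theorem 3.1);
   - (ii) an LT bias of fractional order $h^{\nu-1}$ for $1<\nu<2$, with an explicit and strictly positive constant (Proposition 3.2);
   - (iii) necessary and sufficient sampling conditions (Theorems 4.1 and 4.3).
2. We introduce a Bessel (B) splitting estimator whose sampling condition does not depend on $\nu$.

| Estimator | Consistent | Centred normal limit (4.1) |
|---|---|---|
| LT | always | iff $Nh^{\min(2,2\nu-1)}\to0$ |
| S | iff $Nh^\nu\to0$ | iff $Nh^{\min(4,\nu)}\to0$ |
| B | always | if $Nh^4\to0$ |

For S with $\nu>4$, necessity in the last column assumes that an explicit constant is nonzero. This holds for CIR and Ahn–Gao. The table shows that the first-order LT scheme tolerates larger samples than the second-order S scheme when $\nu<2$.

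Section 2 sets out the model, the schemes and the estimators. Section 3 studies the support and one-step accuracy of the schemes, and Section 4 gives the statistical results. Section 5 contains examples and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Model and properties

**Assumption 1.** The drift is $b(y;\theta)=\theta^\top\mathbf b(y)$, where $\mathbf b=(b_1,\dots,b_d)^\top$ has linearly independent components. The functions $b_1(y)-1/y,\ b_2,\dots,b_d$ extend to odd $C^\infty$ functions on $\mathbb R$ whose derivatives of every order $\ge1$ are bounded.

**Assumption 2.**

- (i) The set $\Theta=\Theta_\theta\times[s_-,s_+]$ is compact and convex, with $c>0$ and $s>0$ on $\Theta$. The true parameter $\alpha_0$ is an interior point.
- (ii) $\nu:=c_0/s_0+1/2>1$ and $\limsup_{y\to\infty}b(y;\theta_0)<0$.
- (iii) $Y$ is stationary.

We drop the subscript $0$ when only the true parameter is involved. With $U(y)=\int_0^yr$, the invariant density is
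$$\mu(y)=A\,y^{2\nu-1}e^{2U(y)/s},$$
where $A$ is the normalising constant. It decays at least exponentially at infinity. We write $\mu(F)=\int F(y)\mu(y)\,dy$.

### 2.1 Splitting schemes

Pseudo-likelihood estimators are unchanged by a parameter-free change of the state variable, so we work with $Y$. In this coordinate the deterministic subequation of [5] is $\dot y=b(y;\theta)$, and we denote its flow by $\psi_t$. The stochastic step is $y\mapsto|y+\sqrt s\,W_h|$. The absolute value appears because $v^{-1}$ is even; for CIR, $v^{-1}(y)=y^2/4$.

Let $\phi_t$ be the $\mathcal N(0,t)$ density and put $k_t(x,y)=\phi_t(y-x)+\phi_t(y+x)$. The two transition densities are
$$q^{\rm LT}(x,y;\alpha)=k_{sh}(\psi_h(x),y),$$
$$q^{\rm S}(x,y;\alpha)=k_{sh}\big(\psi_{h/2}(x),\psi_{-h/2}(y)\big)\,\psi_{-h/2}'(y)\,\mathbf 1\{y>\psi_{h/2}(0)\}. \tag{2.1}$$
The indicator is present because the flow pushes the boundary into the state space.

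The B scheme assigns the pole $c/y$ to the stochastic subequation instead. That subequation is then a Bessel process with transition density $p^{c/s}_{sh}$, where
$$p^\rho_t(x,y)=\frac yt\Big(\frac yx\Big)^{\rho-1/2}e^{-(x^2+y^2)/(2t)}I_{\rho-1/2}\Big(\frac{xy}t\Big).$$
For the remaining equation $\dot y=r(y)$, we take an explicit Euler half-step before the Bessel step and an implicit one after it. This gives
$$q^{\rm B}(x,y;\alpha)=p^{c/s}_{sh}\Big(x+\frac h2r(x),\ y-\frac h2r(y)\Big)\Big(1-\frac h2r'(y)\Big). \tag{2.2}$$
If $h\sup|r'|<2$, both half-steps are bijections of $(0,\infty)$. Then (2.2) is a positive probability density on the whole state space, and evaluating it requires no ODE solution.

**Remark 1.** Exact Bessel substeps have been used for simulation in [4, 12], and Jenkins [7] uses a Bessel reference measure for exact sampling. What we add is the closed-form pseudo-likelihood (2.2) and its statistical analysis.

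### 2.2 Estimators

Put $\ell^\bullet=-\log q^\bullet$, and let $\hat\alpha^\bullet_N=(\hat\theta^\bullet_N,\hat s^\bullet_N)$ minimise
$$l^\bullet_N(\alpha)=\sum_{k=1}^N\ell^\bullet(Y_{t_{k-1}},Y_{t_k};\alpha)$$
over $\Theta$. If $l_N^\bullet\equiv+\infty$, the estimator is undefined. Consistency includes being defined with probability tending to one.

We also need an auxiliary contrast. Fix $M\ge1$ with $M^2\ge8\max_\Theta c$. Let $\ell^{\tilde{\rm S}}=\ell^{\rm S}$ if $\min(x,y)\ge M\sqrt h$, and $\ell^{\tilde{\rm S}}=\ell^{\rm LT}$ otherwise.

## 3 Support and one-step accuracy of the splitting schemes

Let $R$ be a standard Bessel process of dimension $2\nu$. It describes $Y/\sqrt{sh}$ near the boundary, with time measured in units of $h$. The results of this section are proved in Appendix A.

### 3.1 Support of the Strang pseudo-likelihood

By Lemma A.2, $\psi_{h/2}(0)^2=ch\,e^{O(h)}$ uniformly on bounded parameter sets. Hence
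$$l^{\rm S}_N(\alpha)<\infty\iff c\,e^{O(h)}<c_N^*,\qquad c_N^*:=h^{-1}\min_{1\le k\le N}Y_{t_k}^2. \tag{3.1}$$
For $z>0$, let $R_0$ have density proportional to $x^{2\nu-1}$ on $(0,z)$, and set
$$\eta(z)=\mathbb P(R_k>z\text{ for all integers }k\ge1),\qquad \eta(0)=1.$$
Since $R$ is transient, $\eta(z)>0$.

**Theorem 3.1** (Edge of the Strang pseudo-likelihood). *Let Assumptions 1 and 2 hold, and let $u>0$.*

- *(i) If $Nh^\nu\to0$, then $c_N^*\to\infty$ in probability.*
- *(ii) If $Nh^\nu\to\lambda\in(0,\infty)$, then*
$$\mathbb P(c_N^*>u)\to\exp\Big\{-\lambda\frac{Au^\nu}{2\nu}\,\eta\big(\sqrt{u/s}\big)\Big\}.$$
- *(iii) If $Nh^\nu\to\infty$, then $\mathbb P\big((Nh^\nu)^{1/\nu}c_N^*>u\big)\to\exp\{-Au^\nu/(2\nu)\}$.*

The factor $\eta$ is an extremal index. It appears in (ii) because observations outside the support arrive in clusters.

### 3.2 One-step bias of the scores

At the true parameter, define
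$$\beta^\bullet_\theta=-h^{-1}\,\mathbb E\,\partial_\theta\ell^\bullet(Y_0,Y_h),\qquad\beta^\bullet_s=-\mathbb E\,\partial_s\ell^\bullet(Y_0,Y_h).$$
Let $\omega_k=h^{\min(\nu,k/2)}$, multiplied by $\log(1/h)$ if $k=2\nu$. Let $\mathbf e_1$ be the first unit vector. With $m_u=\sqrt{u^2+2\nu-1}$, put
$$K_\nu=\int_0^\infty u^{2\nu-1}\Big\{\frac{\mathbb E[R_1\tanh(m_uR_1)\mid R_0=u]}{m_u}-1\Big\}du\qquad(1<\nu<2), \tag{3.2}$$
$$\Lambda=\frac16\mu(b'^2)-\frac s8\mu(b''')\qquad(\nu>2).$$

**Proposition 3.2** (Score bias). *Under Assumptions 1 and 2, the following hold as $h\to0$.*

- *(i) $\beta^{\rm LT}_s=-h\,\mu(b^2)/s^2+o(h)$. If $\nu\ge2$, then $\beta_\theta^{\rm LT}=O(h\log(1/h))$. If $\nu<2$, then $0<K_\nu<\infty$ and*
$$\beta^{\rm LT}_\theta=h^{\nu-1}\big(As^{\nu-1}K_\nu\,\mathbf e_1+o(1)\big).$$
- *(ii) $\beta^{\tilde{\rm S}}_\theta=O(\omega_5/h)$ and $\beta^{\tilde{\rm S}}_s=O(\omega_4)$. If $\nu>2$, then $\beta_s^{\tilde{\rm S}}=h^2\Lambda/(2s)+o(h^2)$.*
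- *(iii) $\beta^{\rm B}_\theta=O(h^{3/2})$ and $\beta^{\rm B}_s=O(h^2)$.*

Within distance $\sqrt h$ of the boundary, the LT and S densities have relative errors of order one. This layer has invariant mass of order $h^\nu$, which explains the fractional powers. They do not appear in (iii).

## 4 Parameter inference via splitting schemes

Assumptions 1 and 2 hold throughout this section. The proofs are in Appendix B.

### 4.1 Consistency of the estimators

**Theorem 4.1** (Consistency). *The LT and B estimators are consistent. The S estimator is consistent if and only if $Nh^\nu\to0$. If $Nh^\nu\to\infty$, the S pseudo-likelihood vanishes on all of $\Theta$ with probability tending to one.*

**Remark 2.** Enlarging $\Theta$ to allow arbitrarily small $c>0$ does not help, and neither does a local search. By (3.1), every parameter with positive S pseudo-likelihood satisfies $c\le c_N^*e^{O(h)}$. If $Nh^\nu\to\infty$, the Feller index of any such parameter therefore tends to $1/2$. The fitted model declares the boundary attainable, whatever the true index is.

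### 4.2 Asymptotic normality of the estimators

Let $\mathcal I=\mu(\mathbf b\mathbf b^\top)/s_0$. This matrix is positive definite, and it is finite because $\nu>1$. The limit law sought in [5] is
$$\begin{pmatrix}\sqrt{Nh}\,(\hat\theta_N-\theta_0)\\ \sqrt N\,(\hat s_N-s_0)\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}\mathcal I^{-1}&0\\0&2s_0^2\end{pmatrix}\right). \tag{4.1}$$
For CIR, $\mathcal I^{-1}$ is the efficiency bound for the drift [14]. The next expansion needs no further relation between $N$ and $h$, which is what allows us to prove necessity.

**Proposition 4.2.** *For $\bullet\in\{{\rm LT},\tilde{\rm S},{\rm B}\}$ there are random vectors $(\zeta_N,\zeta_N')$, converging in law to the limit in (4.1), such that*
$$\hat\theta^\bullet_N-\theta_0=\frac{\zeta_N}{\sqrt{Nh}}+\mathcal I^{-1}\beta^\bullet_\theta+o_P(|\beta^\bullet_\theta|)+O_P(|\beta^\bullet_s|),$$
$$\hat s^\bullet_N-s_0=\frac{\zeta_N'}{\sqrt N}+2s_0^2\beta^\bullet_s+o_P(|\beta^\bullet_s|)+O_P(h|\beta^\bullet_\theta|).$$

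**Theorem 4.3** (Sampling conditions).

- *(i) The LT estimator satisfies (4.1) if and only if $Nh^{\min(2,2\nu-1)}\to0$. If $\nu<2$ and $Nh^{2\nu-1}\to\infty$, then*
$$h^{1-\nu}(\hat\theta^{\rm LT}_N-\theta_0)\xrightarrow{\ \mathbb P\ }As_0^{\nu-1}K_\nu\,\mathcal I^{-1}\mathbf e_1.$$
- *(ii) The S estimator satisfies (4.1) if $Nh^{\min(4,\nu)}\to0$. This condition is necessary if $\nu\le4$, and also if $\nu>4$ and $\Lambda\ne0$.*
- *(iii) The B estimator satisfies (4.1) if $Nh^4\to0$.*

**Remark 3.** The general formulas (2.12)–(2.13) of [5] omit the second Gaussian term of $k_t$. Our results and proofs hold for that version too. The only change is that $\tanh$ is replaced by $1$ in (3.2), which increases $K_\nu$.

## 5 Examples

The models below satisfy Assumption 1, with $\theta$ the vector of coefficients in $b$. This is a smooth reparametrisation, and the results transfer to $(\kappa,\vartheta,\sigma)$ by the delta method.

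| Model | $f(x)$ | $g(x)$ | $v(x)$ | $b(y)$ | $\nu$ |
|---|---|---|---|---|---|
| CIR | $\kappa(\vartheta-x)$ | $\sqrt x$ | $2\sqrt x$ | $c/y-\kappa y/2$ | $2\kappa\vartheta/s$ |
| $F$ | $\kappa(\vartheta-x)$ | $\sqrt{x(1+x)}$ | $2\operatorname{arcsinh}\sqrt x$ | $\frac c2\coth\frac y2-(\kappa+\frac{c+s}2)\tanh\frac y2$ | $2\kappa\vartheta/s$ |
| Ahn–Gao | $\kappa(\vartheta-x)x$ | $x^{3/2}$ | $2/\sqrt x$ | $c/y-\kappa\vartheta y/2$ | $2+2\kappa/s$ |

### 5.1 Cox–Ingersoll–Ross process

Here $b'''<0$, so $\Lambda>0$ and Theorem 4.3(ii) is an equivalence for every $\nu>1$. The Gamma invariant law gives
$$A=\frac{2(\kappa/2s)^\nu}{\Gamma(\nu)},\qquad(\mathcal I^{-1})_{11}=\frac{2\nu(\nu-1)s^2}\kappa.$$
For $1<\nu<2$, the estimated Feller index is therefore biased upwards:
$$\hat\nu_N^{\rm LT}-\nu=(1+o_P(1))\frac{2\nu K_\nu}{\Gamma(\nu-1)}\Big(\frac{\kappa h}2\Big)^{\nu-1}+O_P\big((Nh)^{-1/2}\big).$$

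Take $\nu=5/4$ and $h=N^{-3/5}$. The boundary is of entrance type and $Nh^2\to0$. Yet $\sqrt{Nh}\,(\hat\nu^{\rm LT}_N-\nu)\to+\infty$ in probability, and the S estimator is inconsistent. Thus the conclusions of Theorem 4.3 and Remark 8 of [5] fail for CIR without a restriction on $\nu$. The B estimator satisfies (4.1) for this design.

### 5.2 Ahn–Gao model

Again $\Lambda>0$. At the true parameter, the expected number of observations outside the support of (2.1) is
$$N\,\mathbb P\big(\Gamma_\nu\le(\nu-\tfrac12)(1-e^{-\kappa\vartheta h/2})\big),$$
where $\Gamma_\nu$ is a standard Gamma variable of shape $\nu$.

The experiment in [5] uses $(\kappa,\vartheta,\sigma)=(0.2,2,0.5)$ and $Nh=100$, so $\nu=3.6$. For $h=1$, $0.5$ and $0.1$, the expected numbers are about $0.6$, $0.15$ and $0.003$. This is in line with the collapse reported there at $h=1$ and the partial failure at $h=0.5$.

## 6 Conclusion

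A scheme that preserves the state space can still give an unreliable pseudo-likelihood. The S scheme has too small a support, so a single observation can rule out the true parameter. The LT scheme has the right support but the wrong law near the boundary, which produces a bias of fractional order. Putting the pole of the Lamperti drift into the stochastic subequation removes both effects.

Our proofs cover one square-root boundary with $\nu>1$ and a Lipschitz remainder $r$. We have not treated the range $\nu\le1$, superlinear Lamperti drifts, or models with two boundaries such as Wright–Fisher.

## A Proofs of the support and one-step results

### A.1 Auxiliary results

Let $\mathbb P_x$ be the law of $Y$ started at $x$, and let $\mathbb P^0_x$ be the law obtained by deleting $r$ from (1.2). Write
$$y=Y_h,\qquad\Delta=y-x,\qquad\varepsilon=\min(1,\sqrt h/x),\qquad\chi=\mathbf 1\{x\ge\sqrt h\},$$
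$$G=\Big\{x\ge2M\sqrt h,\ \sup_{u\le h}|Y_u-x|<x/2\Big\}.$$

For a deterministic $a=a(h,x)$, the notation $F=\mathcal O(a)$ means
$$\|F\|_{L^p(\mathbb P_x)}\le C_p\,a\,(1+x)^{C_p}\qquad\text{for all }p<\infty,\ x>0,\ h\le h_0.$$
When $F$ is a function of $\alpha\in\Theta$, the bound applies to its $C^2(\Theta)$ norm. We shall repeatedly use
$$\sqrt h=\mathcal O(\varepsilon),\qquad x\varepsilon\le\sqrt h,\qquad b^{(k)}(x)=\mathcal O(x^{-1-k}),\qquad\mu\big(\varepsilon^k(1+x)^C\big)=O(\omega_k).$$
Since $\nu>1$, we have $\omega_1=\sqrt h$, $\omega_2=h$ and $\omega_k=o(h)$ for $k\ge3$.

The function $\tilde r(y)=r(y)/y$ is even, and it is bounded together with all its derivatives. Consequently
$$V=\frac{r^2}{2s}+\frac{r'}2+\frac cs\,\tilde r$$
is even, smooth and bounded below, and it and its derivatives grow at most polynomially.

**Lemma A.1** (One step of the diffusion).

- *(i) $\sup_{u\le h}|Y_u-x|\le C(\sqrt h+hx+\sup_{u\le h}|W_u|)$, and $\mathbf 1_{G^c}=\mathcal O(\varepsilon^k)$ for every $k$.*
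- *(ii) $\Delta=\sqrt s\,W_h+\chi hb(x)+\mathcal O(\sqrt h\,\varepsilon^2)$.*
- *(iii) For $x\ge\sqrt h$ and $k=1,2,3,4$, the moments $\mathbb E_x\Delta^k$ are, up to $\mathcal O(h^{k/2}\varepsilon^{6-k})$,*
$$hb+\tfrac{h^2}2\big(bb'+\tfrac s2b''\big),\qquad sh+h^2(b^2+sb'),\qquad3sh^2b,\qquad3s^2h^2.$$
- *(iv) On $[0,t]$,*
$$\frac{d\mathbb P_x}{d\mathbb P^0_x}=\exp\Big\{\frac{U(Y_t)-U(x)}s-\int_0^tV(Y_u)\,du\Big\}. \tag{A.1}$$
*Moreover, $\sup_x\mathbb P_x(Y_t\le a)\le C\,(a^2/\min(t,1))^\nu$ for $a\le1$.*

*The same estimates hold under $\mathbb P_x^0$, with $r=0$.*

*Proof.* (i) For the lower bound on $Y_u-x$, discard the positive drift $c/Y$. For the upper bound, start from the last time before $u$ at which $Y\le x+\sqrt h$. After that time, $c/Y\le c/\sqrt h$. In both cases use $|r(Y)|\le C(x+|Y-x|)$ and absorb the term $Ch\sup|Y-x|$. Markov's inequality gives the second claim.

It follows that an identity between $\mathcal O(1)$ quantities, with remainder $\mathcal O(\varepsilon^k)$, needs checking only on $G$.

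(ii) On $G$ we have $b(Y_u)-b(x)=\mathcal O(\sqrt h/x^2)$. Integrate over $u$.

(iii) Let $\mathcal L=b\,\partial+\frac s2\partial^2$. Multiply $(y-x)^k$ by a smooth function of $y/x$ that equals one on $[1/2,3/2]$ and is supported in $[1/4,2]$. The product $F$ satisfies $\sup|\mathcal L^3F|=\mathcal O(x^{k-6})$. Apply Dynkin's formula three times.

(iv) Neither diffusion reaches $0$ or $\infty$, so Girsanov's theorem and Itô's formula give (A.1). This is the Bessel version of the representation used in [3].

By comparison, $\mathbb P_x(Y_t\le a)$ decreases in $x$, so we may take $x\le1$. For $t\le1$, the density (A.1) is then bounded on $\{Y_t\le a\}$. Also $\mathbb P^0_x(Y_t\le a)\le\mathbb P^0_0(Y_t\le a)\le C(a^2/t)^\nu$. The Markov property handles $t>1$. ∎

**Lemma A.2** (The flow). *Uniformly in bounded $\theta$ with $c>0$, and for $x\ge0$ and $0\le t\le h$,*
$$\psi_t(x)^2=(x^2+2ct)e^{O(t)},\qquad\partial_\theta\big[\psi_t(x)^2\big]=2t\,\mathbf e_1+O\big(t(x^2+t)\big).$$
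*On $\Theta$ we have $\psi_h(x)-x=\mathcal O(\sqrt h)$, and the first two $\theta$-derivatives of $\log\psi_h(x)$ are bounded by a polynomial in $x$. If $x\ge M\sqrt h$ and $|t|\le h$, then $\psi_t(x)$ exists, lies in $[x/2,2x]$, and satisfies*
$$\psi_t=x+tb+\tfrac{t^2}2bb'+\mathcal O(h^3x^{-5}). \tag{A.2}$$
*This expansion may be differentiated in $x$.*

*Proof.* The function $w=\psi_t^2$ solves $\dot w=2c+2w\,\tilde r(\sqrt w)$, and the right side has bounded first and second derivatives in $w$. The estimates for $w$, the existence claim and the range claim follow from variation of constants.

Since $y\mathbf b(y)=\mathbf e_1+O(y^2)$, the variational equations give the formula for $\partial_\theta w$ and the bound $|\partial_\theta^2w|\le Ct(1+x)^C$. Because $\psi_h(x)\ge C^{-1}(x+\sqrt h)$ on $\Theta$, the claims about $\psi_h$ follow. Finally, (A.2) is Taylor's formula, with $\partial_t^3\psi_t=(b(bb')')(\psi_t)$. ∎

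**Lemma A.3** (The Bessel density). *Write $p^{c/s}_{sh}(x,y)=\phi_{sh}(\Delta)e^{\Psi(x,y)}$. As functions of $\alpha\in\Theta$, under both $\mathbb P_x$ and $\mathbb P_x^0$,*
$$-\Psi=\chi\Big\{-\frac{c\Delta}{sx}+\frac{hc^2}{2sx^2}-\frac c{2x^2}\Big(h-\frac{\Delta^2}s\Big)\Big\}+\mathcal O(\varepsilon^3), \tag{A.3}$$
$$\log\frac{q^{\rm B}}{p^{c/s}_{sh}}=\frac{U(y)-U(x)}s-\frac h2\big(V(x)+V(y)\big)+\frac{r''(x)}{12s}(\Delta^3-3sh\Delta)+\mathcal O(h^2). \tag{A.4}$$
*The left side of (A.4) is at most $C(x+|\Delta|)|\Delta|+Ch$.*

*Proof.* Put $\rho=c/s$, $t=sh$ and $z=xy/t$. Then
$$\Psi=\rho\log(y^2/t)+\Phi(z),\qquad\Phi(z)=\log\big(\sqrt{2\pi}\,z^{1/2-\rho}e^{-z}I_{\rho-1/2}(z)\big).$$
The function $\Phi$ is smooth in $(\rho,z)$ up to $z=0$. As $z\to\infty$, Hankel's expansion [15, Chapter 7] gives
$$\Phi(z)=-\rho\log z-\frac{\rho(\rho-1)}{2z}+O(z^{-2}). \tag{A.5}$$
This holds uniformly for bounded complex $\rho$ and $|\arg z|\le\pi/4$, so it may be differentiated in $\rho$ and $\log z$. Hence, together with those derivatives,
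$$\Phi(z)+\rho\log(1+z)=O(1),\qquad z\Phi'(z)+\rho=O\big(1/(1+z)\big). \tag{A.6}$$

By (A.6), $\Psi=\rho\log\{y^2/(t+xy)\}+O(1)$. The logarithm is bounded in absolute value by $C(1+|\Delta|/\sqrt h+\log^+(\sqrt h/y))$, which is $\mathcal O(1)$ by Lemma A.1(i) and (iv). It therefore suffices to prove (A.3) on $G$. There (A.5) gives
$$\Psi=\rho\log(y/x)-\frac{\rho(\rho-1)t}{2xy}+\mathcal O(\varepsilon^4),$$
and (A.3) follows on expanding the logarithm.

For (A.4), let $\bar x,\bar y$ be the arguments of $p$ in (2.2), and put $\bar r=(r(x)+r(y))/2$. There are three contributions.

The Gaussian factor contributes $\Delta\bar r/s-h\bar r^2/(2s)$. By the error formula for the trapezoidal rule, this equals
$$\frac{U(y)-U(x)}s+\frac{r''(x)\Delta^3}{12s}-\frac h{4s}\big(r(x)^2+r(y)^2\big)+\mathcal O(h^2).$$

The Jacobian contributes
$$-\frac h4\big(r'(x)+r'(y)\big)-\frac h4r''(x)\Delta+\mathcal O(h^2).$$

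For the change in $\Psi$, put
$$\delta=\log\frac{\bar x\bar y}{xy}=\frac h2\big(\tilde r(x)-\tilde r(y)\big)+O(h^2).$$
By (A.6), $\Phi(ze^\delta)-\Phi(z)+\rho\delta=O(|\delta|/(1+z))$. Evenness gives $|\tilde r(x)-\tilde r(y)|\le C(x+y)|\Delta|$. The identity $(x+y)^2=\Delta^2+4tz$ gives $(x+y)/(1+z)\le|\Delta|+\sqrt t$. Thus $\delta/(1+z)=\mathcal O(h^2)$ up to the boundary, and
$$\Psi(\bar x,\bar y)-\Psi(x,y)=2\rho\log\frac{\bar y}y-\rho\delta+\mathcal O(h^2)=-\frac{\rho h}2\big(\tilde r(x)+\tilde r(y)\big)+\mathcal O(h^2).$$

Adding the three contributions gives (A.4). The last two are also bounded by $Ch$ deterministically, and $|\bar r|\le C(x+|\Delta|)$. This proves the final claim. ∎

**Lemma A.4** (Common form of the contrasts). *Let $\gamma=0$ for LT, and $\gamma=1/2$ for $\tilde{\rm S}$ and B. As functions of $\alpha\in\Theta$, under both $\mathbb P_x$ and $\mathbb P_x^0$,*
$$\ell^\bullet=\frac12\log(2\pi sh)+\frac{\Delta^2}{2sh}+\chi\Big\{-\frac{b\Delta}s+\frac{hb^2}{2s}+\gamma b'\Big(h-\frac{\Delta^2}s\Big)\Big\}+\mathcal O(\varepsilon^3), \tag{A.7}$$
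*where $b=b(x;\theta)$.*

*Proof.* For B, combine (A.3) and (A.4), expanding $U(y)$ to second order.

For the other two, use $k_t(x,y)=\phi_t(y-x)(1+e^{-2xy/t})$. The reflection term in $\ell^{\rm LT}$ is $-\log(1+e^{-z})$, with $z=2\psi_h(x)y/(sh)$. By Lemma A.2, its $C^2(\Theta)$ norm is at most $C(1+x)^C(1+z)^2e^{-z}$. It is therefore $\mathcal O(1)$ everywhere, and $\mathcal O(\varepsilon^k)$ on $G$ for every $k$. The same holds for $\tilde{\rm S}$. Lemma A.2 now shows that $\ell^\bullet-\frac12\log(2\pi sh)=\mathcal O(1)$, so we may work on $G$ and omit the reflection term.

For LT there remains $(y-\psi_h(x))^2/(2sh)$, and (A.7) follows from (A.2).

For $\tilde{\rm S}$ there remains $Z^2/(2sh)+hJ$, where
$$Z=\psi_{-h/2}(y)-\psi_{h/2}(x)=:\Delta-hD,\qquad hJ=-\log\psi'_{-h/2}(y).$$
By (A.2),
$$D=b+\Big(\frac{b'}2-\frac h8(bb')'\Big)\Delta+\frac{b''}4\Delta^2+\frac{b'''}{12}\Delta^3+\mathcal O(\varepsilon^5/\sqrt h), \tag{A.8}$$
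$$hJ=\frac h2b'(y)-\frac{h^2}8(bb'')(x)+\mathcal O(\varepsilon^5). \tag{A.9}$$
These give (A.7). ∎

The next lemma controls sums of singular remainders without any condition on $N$. We use Muckenhoupt's inequality [13]: for positive weights $w_1,w_2$ and locally absolutely continuous $\varphi$,
$$\int_1^\infty(\varphi-\varphi(1))^2w_1\le4\Big(\sup_{x>1}\int_x^\infty w_1\int_1^xw_2^{-1}\Big)\int_1^\infty\varphi'^2w_2.$$
The symmetric statement holds on $(0,1)$. The spectral argument follows [10].

**Lemma A.5** (Mixing and variance). *The process $Y$ is strongly mixing. Let $F=\mathcal O(\varepsilon^k)$, $k\ge2$, be a functional of the path on $[0,h]$, and let $F_i$ be its shift to $[t_{i-1},t_i]$. Then*
$$\operatorname{Var}\Big(\sum_{i=1}^NF_i\Big)\le CN\omega_{2k-2}.$$

*Proof.* Take $w_1=(1+x^{-2})\mu$ and $w_2=\mu$. Near $0$, the two integrals in Muckenhoupt's criterion have orders $x^{2\nu-2}$ and $x^{2-2\nu}$. Near infinity they are $O(\mu(x))$ and $O(1/\mu(x))$, because $\limsup(\log\mu)'<0$. Both suprema are therefore finite. Since $\mu(x^{-2})<\infty$, we may replace $\varphi(1)$ by $\mu(\varphi)$, and obtain
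$$\mu\big((1+x^{-2})(\varphi-\mu(\varphi))^2\big)\le C\mu(\varphi'^2). \tag{A.10}$$
The process is reversible with Dirichlet form $\frac s2\mu(\varphi'^2)$. Hence (A.10) gives a spectral gap, which implies strong mixing.

Let $n(x)=\mathbb E_xF$. The martingale $\sum(F_i-n(Y_{t_{i-1}}))$ has variance $O(N\omega_{2k})$.

Let $\Sigma$ be the spectral measure of $n-\mu(n)$ for $-\mathcal L$. By Cauchy–Schwarz and (A.10),
$$\operatorname{Cov}_\mu(n,\varphi)^2\le C\mu(x^2n^2)\,\mu(\varphi'^2).$$
Taking the supremum over $\varphi$ and using $x\varepsilon\le\sqrt h$ gives
$$\int\lambda^{-1}\Sigma(d\lambda)\le C\mu(x^2n^2)\le Ch\,\omega_{2k-2}.$$
Since $\coth u\le1+1/u$,
$$\operatorname{Var}\Big(\sum_in(Y_{t_{i-1}})\Big)\le N\int\coth\frac{\lambda h}2\,\Sigma(d\lambda)\le N\mu(n^2)+\frac{2N}h\int\frac{\Sigma(d\lambda)}\lambda\le CN\omega_{2k-2}.\qquad∎$$

### A.2 Proof of Theorem 3.1

As $a\to0$, we have $p:=\mathbb P(Y_0\le a)\sim Aa^{2\nu}/(2\nu)$. A union bound gives (i).

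For (ii) and (iii), take $a^2=uh$ and $a^2=uN^{-1/\nu}$, respectively. In both cases $Np\to\tau\in(0,\infty)$ and $a/\sqrt{sh}\to z<\infty$, with $z=0$ in (iii). It suffices to prove
$$\mathbb P\Big(\min_{1\le k\le N}Y_{t_k}>a\Big)\to e^{-\tau\eta(z)}. \tag{A.11}$$
We use the blocking method of [11].

Let $E_k=\{Y_{t_k}\le a\}$ and $\eta_{j,N}=\mathbb P(E_1^c\cap\dots\cap E_j^c\mid E_0)$. By Lemma A.1(iv),
$$\mathbb P(E_j\mid E_0)\le C(a^2/h)^\nu j^{-\nu}+Cp. \tag{A.12}$$

Fix $i$. If $z=0$, then (A.12) gives $\eta_{i,N}\to1$. If $z>0$, the density (A.1) on $[0,ih]$ tends to one in $L^1$, and Bessel scaling gives
$$\eta_{i,N}\to\mathbb P(R_1>z,\dots,R_i>z),$$
with $R_0$ as in the definition of $\eta$. These limits decrease to $\eta(z)$ as $i\to\infty$. For $i\le j\le n$, (A.12) also gives
$$0\le\eta_{i,N}-\eta_{j,N}\le C(i^{1-\nu}+np).$$

Decomposing according to the last event that occurs,
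$$\mathbb P(E_1\cup\dots\cup E_n)=p\sum_{j=0}^{n-1}\eta_{j,N}.$$
Fix an integer $L$ and let $n\sim N/L$. By the preceding estimates, every limit point of this probability is $\tau\eta(z)/L+O(L^{-2})$.

Split $\{1,\dots,N\}$ into $L$ blocks of length $n$, separated by gaps of $\lceil\sqrt{N/h}\rceil$ indices. The omitted indices number $o(N)$, so they contribute probability $o(1)$. Each gap lasts a time at least $\sqrt{Nh}\to\infty$, so the blocks are asymptotically independent by Lemma A.5. Every limit point of the left side of (A.11) is therefore
$$\big(1-\tau\eta(z)/L+O(L^{-2})\big)^L.$$
Letting $L\to\infty$ proves (A.11). ∎

### A.3 Proof of Proposition 3.2

All quantities are evaluated at $\alpha_0$. In the expansions for (i) and (ii) we work on $G$ and omit the reflection term. As in Lemma A.4, this changes the expected scores by $\mathcal O(\varepsilon^k)$ for every $k$.

**Proof of (i).** Let $Z=y-\psi_h(x)$. Then
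$$\partial_\theta\ell^{\rm LT}=-\frac{Z\,\partial_\theta\psi_h(x)}{sh},\qquad\partial_s\ell^{\rm LT}=\frac1{2s}\Big(1-\frac{Z^2}{sh}\Big).$$
Lemmas A.1(iii) and A.2 give
$$\mathbb E_xZ=\mathcal O(\sqrt h\,\varepsilon^3),\qquad\partial_\theta\psi_h=\mathcal O(\sqrt h\,\varepsilon),\qquad\mathbb E_xZ^2=sh\big(1+hb'+\mathcal O(\varepsilon^4)\big).$$
Hence, for all $x>0$,
$$\mathbb E_x\partial_\theta\ell^{\rm LT}=\mathcal O(\varepsilon^4),\qquad\mathbb E_x\partial_s\ell^{\rm LT}=-\frac{\chi hb'}{2s}+\mathcal O(\varepsilon^4). \tag{A.13}$$
Integration by parts gives $\mu(b')=-2\mu(b^2)/s$, with no boundary term because $\nu>1$. Integrating (A.13) proves the claim about $\beta_s^{\rm LT}$, and the claim about $\beta_\theta^{\rm LT}$ for $\nu\ge2$.

Now let $\nu<2$, and keep the reflection term. Put $x=u\sqrt{sh}$, $m=\psi_h(x)/\sqrt{sh}$ and $\tilde y=y/\sqrt{sh}$. The density $q^{\rm LT}$ depends on $\theta$ only through the factor $e^{-m^2/2}\cosh(m\tilde y)$. Therefore
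$$-\partial_\theta\ell^{\rm LT}=\frac12\,\partial_\theta(m^2)\Big\{\frac{\tilde y\tanh(m\tilde y)}m-1\Big\}.$$
For fixed $u$, Lemma A.2 gives $m\to m_u$ and $\frac12\partial_\theta(m^2)\to\mathbf e_1/s$. By Lemma A.1, $\tilde y$ converges in law, with bounded moments, to $R_1$ started from $u$.

We integrate against
$$\mu(x)\,dx=A(sh)^\nu u^{2\nu-1}e^{2U(x)/s}\,du.$$
By (A.13), the integrand divided by $h^\nu$ is dominated by $Cu^{2\nu-1}\min(1,u^{-4})$, which is integrable for $\nu<2$. Dominated convergence gives the stated asymptotics and shows that $K_\nu$ is finite.

It remains to show that the integrand in (3.2) is positive. Let $m=m_u$, $\xi\sim\mathcal N(0,1)$, and
$$F(w)=\sqrt w\tanh(m\sqrt w)=\sum_{k\ge1}\frac{2mw}{m^2w+\pi^2(k-\frac12)^2}.$$
Symmetrising the Gaussian integral shows that $\mathbb EF((m+\xi)^2)=m$. The identity
$$\frac w{w+a}=\int_0^\infty(1-e^{-\lambda w})\,ae^{-a\lambda}\,d\lambda$$
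shows that $F$ is a positive mixture of the functions $1-e^{-\lambda w}$. For every $\lambda>0$, the noncentral chi-square Laplace transforms give
$$\log\frac{\mathbb E[e^{-\lambda R_1^2}\mid R_0=u]}{\mathbb Ee^{-\lambda(m+\xi)^2}}=-\Big(\nu-\frac12\Big)\Big\{\log(1+2\lambda)-\frac{2\lambda}{1+2\lambda}\Big\}<0.$$
Thus $\mathbb E[F(R_1^2)\mid R_0=u]>m$, and $K_\nu>0$. ∎

**Proof of (ii).** Use $Z$, $D$ and $J$ from Lemma A.4. Let a dot denote $\partial_{\theta_j}$, and put $a=b_j$. Then $\dot\ell=-Z\dot D/s+h\dot J$.

By (A.8) and Lemma A.1(iii), the moments $\mathbb E_x[Z\Delta^k]$ for $k=0,1,2,3$ are
$$0,\qquad sh+\tfrac12sh^2b',\qquad2sh^2b,\qquad3s^2h^2,$$
up to $\mathcal O(h^{(k+1)/2}\varepsilon^{4-k})$. Differentiating (A.8) gives
$$\dot D=a+\Big(\frac{a'}2-\frac h8(ab)''\Big)\Delta+\frac{a''}4\Delta^2+\frac{a'''}{12}\Delta^3+\mathcal O(\varepsilon^5/\sqrt h).$$
Using also (A.9), we obtain, up to $\mathcal O(\varepsilon^5)$,
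$$\frac{\mathbb E_x[Z\dot D]}s=\frac h2a'+h^2\Big(\frac{a'b'}4-\frac{(ab)''}8+\frac{a''b}2+\frac{sa'''}4\Big),$$
$$\mathbb E_x[h\dot J]=\frac h2a'+h^2\Big(\frac{a''b}2+\frac{sa'''}4-\frac{ab''+a''b}8\Big).$$
The two right sides are equal. Hence $\mathbb E_x\dot\ell=\mathcal O(\varepsilon^5)$, and $\beta^{\tilde{\rm S}}_\theta=O(\omega_5/h)$.

The $s$-score is $(1-Z^2/(sh))/(2s)$. To compute $\mathbb E_xZ^2$, put $t=h/2-u$ and
$$Z_u=\psi_t(Y_u)-\psi_{h/2}(x),$$
stopped when $Y$ leaves $(x/2,3x/2)$. Then $Z_0=0$, and $Z_h=Z$ on $G$. Since $\partial_t\psi_t=b\psi_t'$, Itô's formula gives
$$dZ_u=\sqrt s\,\psi_t'(Y_u)\,dW_u+\tfrac s2\psi_t''(Y_u)\,du.$$
Up to the negligible effect of stopping,
$$\mathbb E_xZ^2=s\int_0^h\mathbb E_x\big[\psi_t'(Y_u)^2+Z_u\psi_t''(Y_u)\big]du.$$

The same representation gives $\mathbb E_xZ_u=\mathcal O(\sqrt h\,\varepsilon^3)$ and $\mathbb E_x[Z_u(Y_u-x)]=su+\mathcal O(h\varepsilon)$. By (A.2), up to $\mathcal O(\varepsilon^5)$,
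$$\mathbb E_x\psi_t'(Y_u)^2=1+2tb'+tu(2bb''+sb''')+t^2(2b'^2+bb''),\qquad\mathbb E_x[Z_u\psi_t''(Y_u)]=stu\,b'''.$$
The integrals of $t$, $tu$ and $t^2$ over $u\in[0,h]$ are $0$, $-h^3/12$ and $h^3/12$. Therefore
$$-\mathbb E_x\partial_s\ell^{\tilde{\rm S}}=\frac{\chi h^2}{24s}\big(2b'^2-bb''-2sb'''\big)+\mathcal O(\varepsilon^5).$$
This coefficient agrees with the variance error for nonsingular drifts in [8, Theorem 3.2].

Integration gives $\beta_s^{\tilde{\rm S}}=O(\omega_4)$. If $\nu>2$, the coefficient is $\mu$-integrable and $\omega_5=o(h^2)$. Integration by parts gives $\mu(bb'')=-\frac s2\mu(b''')$, and so $\beta_s^{\tilde{\rm S}}=h^2\Lambda/(2s)+o(h^2)$. ∎

**Proof of (iii).** Let $S$ be a component of $\nabla_\alpha\ell^{\rm B}$. Put $\lambda=\varepsilon$ for a $\theta$-component and $\lambda=1$ for the $s$-component. We prove that
$$\mathbb E_xS=\mathcal O(\lambda h^2). \tag{A.14}$$
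The result then follows by integration, since $\omega_1=\sqrt h$.

Lemma A.4 gives $S=\mathcal O(\lambda)$. For $x>h^{-1/2}$ this already implies (A.14), because $1\le h^2x^4$. Assume from now on that $x\le h^{-1/2}$, and work under $\mathbb P^0_x$. By Lemmas A.1(ii) and A.4,
$$S=S^0+\mathcal O(\lambda\varepsilon),$$
where $S^0=-\chi b_j(x)W_h/\sqrt s$ for the $\theta_j$-component and $S^0=(1-W_h^2/h)/(2s)$ for the $s$-component.

Let $L_1$ be the exponent in (A.1) at $t=h$, and let $L_2$ be the left side of (A.4). The identity $\int q^{\rm B}dy=1$ may be differentiated in $\alpha$, since $\nabla_\alpha q^{\rm B}$ is bounded near $0$ and has Gaussian tails. This gives $\mathbb E_x^0[Se^{L_2}]=0$, so
$$\mathbb E_xS=\mathbb E_x^0\big[S(e^{L_1}-e^{L_2})\big].$$

Both $L_i$ are $\mathcal O(\sqrt h)$, and both are at most $C(x+|\Delta|)|\Delta|+Ch$. By Lemma A.1(i) and $x\le h^{-1/2}$, the variables $e^{L_i}$ are bounded in $L^2(\mathbb P_x^0)$ for small $h$. By (A.4), $L_1-L_2=\mathcal O(h^{3/2})$. The elementary inequality
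$$|e^{L_1}-e^{L_2}-(L_1-L_2)|\le|L_1-L_2|\,(|L_1|+|L_2|)\,(1+e^{L_1}+e^{L_2})$$
then yields
$$\mathbb E_xS=\mathbb E^0_x[S(L_1-L_2)]+\mathcal O(\lambda h^2).$$

Since $V$ is even and $r$ is odd, both $V'(x)$ and $r''(x)$ are $\mathcal O(x)$. In particular $cV'(y)/y$ is not singular, and Itô's formula gives $V(Y_u)=V(x)+\sqrt s\,V'(x)W_u+\mathcal O(h)$. We also have $\Delta=\sqrt s\,W_h+\mathcal O(\sqrt h\,\varepsilon)$ and $x\varepsilon\le\sqrt h$. Substituting in (A.4) gives $L_1-L_2=\mathcal M+\mathcal O(h^2)$, where
$$\mathcal M=-\sqrt s\,V'(x)\Big(\int_0^hW_u\,du-\frac h2W_h\Big)-\frac{\sqrt s}{12}\,r''(x)\,(W_h^3-3hW_h)=\mathcal O(xh^{3/2}).$$

The first bracket is centred and independent of $W_h$. The second is the third Hermite polynomial in $W_h$. Both are orthogonal to $S^0$, which is a polynomial of degree at most two in $W_h$. Hence
$$\mathbb E_x^0[S\mathcal M]=\mathbb E_x^0[(S-S^0)\mathcal M]=\mathcal O(\lambda\varepsilon xh^{3/2})=\mathcal O(\lambda h^2).$$
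This proves (A.14). ∎

## B Proofs of consistency and asymptotic normality

### B.1 Auxiliary results

Let $\bullet\in\{{\rm LT},\tilde{\rm S},{\rm B}\}$ and $T=Nh$. Put $Q_N=T^{-1}\sum_k(Y_{t_k}-Y_{t_{k-1}})^2$, and define $H_N$ by
$$l_N^\bullet(\alpha)=\frac N2\Big(\log(2\pi sh)+\frac{Q_N}s\Big)+T\,H_N(\alpha). \tag{B.1}$$

**Lemma B.1.** *In probability, $Q_N\to s_0$ and $H_N\to H$ in $C^2(\Theta)$, where, with $b_\theta=b(\cdot\,;\theta)$,*
$$H(\alpha)=\frac{\mu(b_\theta^2-2b_\theta b_{\theta_0})}{2s}+\gamma\Big(1-\frac{s_0}s\Big)\mu(b_\theta').$$

*Proof.* For $F\in L^1(\mu)$, we have $N^{-1}\sum_k(\chi F)(Y_{t_{k-1}})\to\mu(F)$ in $L^1$. Indeed, by stationarity we may replace $\chi F$ by a smooth compactly supported approximation of $F$. For such a function the claim follows from Lemma A.1(i) and the ergodic theorem.

The claim for $Q_N$ follows from $\Delta^2/h=s_0W_h^2/h+\mathcal O(\varepsilon)$.

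The remainder in (A.7) contributes $O(\omega_3/h)=o(1)$ to the expected $C^2$ norm of $H_N$. The main part is a polynomial in $\theta$ and $1/s$, so it suffices to find the limits of its coefficients. By Lemma A.1(ii),
$$\chi b_j\Delta=\chi hb_jb_{\theta_0}+\sqrt{s_0}\,\chi b_jW_h+\mathcal O(\varepsilon^3),$$
$$\chi b_j'\Delta^2=\chi hs_0b_j'+s_0\chi b_j'(W_h^2-h)+\mathcal O(\varepsilon^3).$$
After summation and division by $T$, the two martingale terms have variances $O(N\omega_2/T^2)$ and $O(N\omega_4/T^2)$. Both are $O(1/T)$. The law of large numbers above applies to the other terms, because $b_ib_j$ and $b_j'$ are $\mu$-integrable. ∎

**Lemma B.2.** *At $\alpha_0$,*
$$\Big(\sqrt T\big(-T^{-1}\partial_\theta l^\bullet_N-\beta^\bullet_\theta\big),\ \sqrt N\big(-N^{-1}\partial_sl^\bullet_N-\beta^\bullet_s\big)\Big)\xrightarrow d\mathcal N\Big(0,\operatorname{diag}\big(\mathcal I,\tfrac1{2s_0^2}\big)\Big).$$

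*Proof.* By (A.7) and Lemma A.1(ii),
$$-\partial_\theta\ell^\bullet=\frac{\chi\,\mathbf b\,W_h}{\sqrt s}+\gamma\chi\,\mathbf b'\,(W_h^2-h)+\mathcal O(\varepsilon^3),\qquad-\partial_s\ell^\bullet=\frac{W_h^2/h-1}{2s}+\mathcal O(\varepsilon^2).$$
The explicit terms are martingale differences. The two remainders therefore have stationary means $h\beta^\bullet_\theta$ and $\beta^\bullet_s$.

By Lemma A.5, the centred sums of these remainders have variances $O(N\omega_4)=o(T)$ and $O(N\omega_2)=o(N)$. The sum of the terms containing $\gamma$ has variance $O(N\omega_4)=o(T)$.

We apply the martingale central limit theorem to the two leading terms. Their normalised conditional variances converge to $\mathcal I$ and $1/(2s^2)$, and their conditional covariance is zero. The Lindeberg condition holds because the normalised summands are dominated by $N^{-1/2}$ times square-integrable variables with a fixed law. ∎

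### B.2 Proof of Theorem 4.1

First let $\bullet\in\{{\rm LT},\tilde{\rm S},{\rm B}\}$. By (B.1) and Lemma B.1,
$$N^{-1}l^\bullet_N-\tfrac12\log(2\pi h)\to\tfrac12\big(\log s+s_0/s\big)$$
uniformly on $\Theta$, in probability. Hence $\hat s_N\to s_0$. Next, $\hat\theta_N$ minimises $H_N(\cdot,\hat s_N)$. This function converges uniformly to
$$H(\theta,s_0)=H(\alpha_0)+\tfrac12(\theta-\theta_0)^\top\mathcal I(\theta-\theta_0),$$
so $\hat\theta_N\to\theta_0$.

If $Nh^\nu\to0$, a union bound gives
$$\mathbb P\big(l_N^{\rm S}\not\equiv l_N^{\tilde{\rm S}}\big)\le(N+1)\,\mathbb P(Y_0<M\sqrt h)\to0. \tag{B.2}$$
Thus the S estimator is consistent.

Otherwise, pass to a subsequence along which $Nh^\nu\to\lambda\in(0,\infty]$. By Theorem 3.1, the event $\{c_N^*\le\frac12\min_\Theta c\}$ has a positive limiting probability, which equals one if $\lambda=\infty$. On this event, (3.1) gives $l_N^{\rm S}\equiv\infty$ on $\Theta$ for small $h$. ∎

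### B.3 Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* By consistency, $\nabla l^\bullet_N(\hat\alpha_N)=0$ with probability tending to one. Expand this equation around $\alpha_0$. Divide the $\theta$-rows by $T$ and the $s$-row by $N$. By (B.1) and Lemma B.1,
$$\begin{pmatrix}\mathcal I+o_P(1)&O_P(1)\\O_P(h)&\frac1{2s_0^2}+o_P(1)\end{pmatrix}\begin{pmatrix}\hat\theta_N-\theta_0\\\hat s_N-s_0\end{pmatrix}=-\begin{pmatrix}T^{-1}\partial_\theta l^\bullet_N(\alpha_0)\\N^{-1}\partial_sl^\bullet_N(\alpha_0)\end{pmatrix}.$$
The inverse matrix has diagonal blocks $\mathcal I^{-1}+o_P(1)$ and $2s_0^2+o_P(1)$. Its upper right block is $O_P(1)$ and its lower left block is $O_P(h)$. Now apply Lemma B.2, noting that $N^{-1/2}=o(T^{-1/2})$ and $hT^{-1/2}=o(N^{-1/2})$. ∎

*Proof of Theorem 4.3.* By Proposition 4.2, the limit (4.1) holds whenever
$$\sqrt{Nh}\,\beta^\bullet_\theta\to0\quad\text{and}\quad\sqrt N\,\beta^\bullet_s\to0.$$
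Proposition 3.2 shows that these follow from the stated conditions for LT and B. For $\tilde{\rm S}$ they reduce to $N\omega_5^2/h\to0$ and $N\omega_4^2\to0$. Both follow from $Nh^{\min(4,\nu)}\to0$, because $2\nu-1>\nu$. By (B.2), the conclusion transfers to S.

For necessity in (i), Propositions 3.2 and 4.2 give
$$\sqrt N(\hat s^{\rm LT}_N-s_0)=\zeta_N'-\sqrt{Nh^2}\,\big(2\mu(b^2)+o_P(1)\big).$$
For $\nu<2$ they also give
$$\sqrt{Nh}(\hat\theta_N^{\rm LT}-\theta_0)=\zeta_N+\sqrt{Nh^{2\nu-1}}\,\big(As_0^{\nu-1}K_\nu\,\mathcal I^{-1}\mathbf e_1+o_P(1)\big).$$
Both constants are nonzero. Hence (4.1) forces $Nh^2\to0$, and also $Nh^{2\nu-1}\to0$ when $\nu<2$. The second display proves the last assertion of (i) as well.

For necessity in (ii), the limit (4.1) implies consistency, so $Nh^\nu\to0$ by Theorem 4.1. This settles the case $\nu\le4$. If $\nu>4$, then (B.2) and Propositions 3.2 and 4.2 give
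$$\sqrt N(\hat s_N^{\rm S}-s_0)=\zeta_N'+\sqrt{Nh^4}\,\big(s_0\Lambda+o_P(1)\big)$$
with probability tending to one. When $\Lambda\ne0$, this forces $Nh^4\to0$. ∎
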